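# A Short Proof of the Admissibility Criterion for Densely Connected $G$-invariant Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Agrawal and Ostrowski that decides, for a finite orthogonal group $G$, which densely connected $G$-invariant ReLU architectures are "admissible", i.e., can be realized with no zero weight vector and no two parallel neurons in a layer. The existing proof reparameterizes the whole network and then appeals to the classification of invariant shallow networks. Ours needs neither step. It rests on one elementary lemma about a single equivariant matrix and one $2\times2$ block identity. The same identity gives their reparameterization theorem in a few lines. Our proof also corrects a side condition in the original criterion, which wrongly excludes the network computing $|x|$. The correction has no effect when $G$ is a permutation group.

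## 1 Introduction

A network meant to fit a function with a known symmetry group $G$ is usually made to respect that symmetry by tying its weights (Cohen and Welling, 2016; Ravanbakhsh et al., 2017). The ties can be too strong, forcing a neuron to receive no input or two neurons to do the same work. Anyone enumerating $G$-invariant architectures therefore needs a test that recognizes such degenerate designs.

Agrawal and Ostrowski (2022) found such a test for shallow ReLU networks, where $G$ may act on the hidden neurons by signed permutations. Agrawal and Ostrowski (2023) then introduced densely connected $G$-invariant deep neural networks ($G$-DNNs) and extended the test to every depth. This *admissibility criterion*, their Thm. 7, is our subject.¹ Later work has studied which representations are compatible with a given activation (Pacini et al., 2024; Gibson et al., 2024) and when an equivariant network must be layerwise equivariant (Bökman and Kahl, 2023; Shahverdi et al., 2026). We know of no other proof of the criterion.

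The existing proof first passes to latent weights, on which $G$ acts orthogonally (their Lemma 5 and Thm. 6). It then rewrites the criterion in terms of this action, checks that the action preserves subgroup indices, and invokes Thm. 4(a) of Agrawal and Ostrowski (2022). That theorem concerns a correspondence between invariant shallow ReLU functions and signed permutation representations. The correspondence is in turn built on a uniqueness lemma for canonical parameters and a characterization of invariance.

We observe that admissibility involves neither ReLU nor orthogonality. Whether one layer can be made nondegenerate is a question about the orbit of a row vector, and it can be answered directly for any real input representation (Lemma 1). The answer applies to the original weights as they stand. Earlier weights change a layer's input representation only by a change of basis (Lemma 2), so the layers can be filled in one at a time.

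Several ingredients are borrowed. That an equivariant matrix is determined by one row is Frobenius reciprocity (Serre, 1977, Sec. 7.2). The ideas of giving that row the smallest possible stabilizer, and of separating antiparallel rows by a bias, appear in the two papers of Agrawal and Ostrowski. Their 2023 paper also contains the direct-sum rule for the function $\theta$ below, and our change of basis is one factor of their matrix $A^{(i)}$. We prove every one of these facts that we use.

The paper proceeds as follows. Sec. 2 treats a single layer. Sec. 3 defines $G$-DNNs and states the reparameterization theorem (Thm. 3) and the admissibility criterion (Thm. 4). Sec. 4 gives two examples, and Sec. 5 concludes. Complete proofs are in the appendices; the proof of the criterion consists of Apps. A, B.1(a) and B.3.

¹ Numbers and statements attributed to these two papers refer to their arXiv versions.

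## 2 Signed permutation representations

### 2.1 Preliminaries

Fix a finite subgroup $G\leq \mathrm O(m)$. A *rep* is a homomorphism $\tau:G\to\mathrm{GL}(N,\mathbb R)$, not necessarily orthogonal. It is a *signed perm-rep* if its values are signed permutation matrices. Two signed perm-reps are *equivalent* if one such matrix conjugates the first into the second. Taking absolute values of entries turns a signed perm-rep $\rho$ into an ordinary permutation rep $|\rho|$.

Let $K\leq H\leq G$ with $|H:K|\leq2$. Let $\sigma:G\to\{1,-1,0\}$ equal $1$ on $K$, $-1$ on $H\setminus K$, and $0$ elsewhere. Choose representatives $g_1=1,g_2,\dots,g_n$ of the right cosets $Hg$, and define

$$\rho_{HK}(g)_{ac}=\sigma(g_a\,g\,g_c^{-1}). \tag{1}$$

This is the signed perm-rep induced from the character $\sigma|_H$. The $\rho_{HK}$ are the *signed perm-irreps* of Agrawal and Ostrowski, written for the left transversal $\{g_a^{-1}\}$. The rep $\pi_H=|\rho_{HK}|$ is the usual action on the cosets of $H$.

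Weight vectors will be row vectors. For any rep $\tau$, define

$$
\begin{aligned}
E(H,K;\tau)&=\{w: w\tau(h)=\sigma(h)w\ \ \forall h\in H\},\\
\theta(H,K;\tau)&=\{g\in G: w\tau(g)=w\ \ \forall w\in E(H,K;\tau)\}.
\end{aligned}
$$

We omit $H$ and $K$ when they are understood. The group $\theta(\tau)$ always contains $K$, and it equals $G$ if $E(\tau)=0$. If $\tau=S^{-1}(\tau_1\oplus\tau_2)S$, then $(w_1,w_2)S\,\tau(g)=(w_1\tau_1(g),w_2\tau_2(g))S$, and hence

$$E(\tau)=\big(E(\tau_1)\oplus E(\tau_2)\big)S,\qquad \theta(\tau)=\theta(\tau_1)\cap\theta(\tau_2). \tag{2}$$

### 2.2 Nondegenerate layers

A *layer from $\tau$ to $\rho$* is an augmented matrix $[W\mid b]$ such that

$$\rho(g)W=W\tau(g),\qquad \rho(g)b=b\qquad\forall g\in G.$$

It is *nondegenerate* if no row of $W$ is zero and no two rows of $[W\mid b]$ are parallel. Here "parallel" means proportional, with a factor of either sign.

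**Lemma 1.** *Let $\tau$ be any rep, and let $\rho=\bigoplus_j\rho_{H_jK_j}$ with pairwise inequivalent summands. A nondegenerate layer from $\tau$ to $\rho$ exists iff*

$$\theta(H_j,K_j;\tau)=K_j\quad\text{and}\quad E(H_j,K_j;\tau)\neq0\qquad\forall j.$$

The reason is that the weight vectors of the $j$th block are translates of a single vector in $E(H_j,K_j;\tau)$. Any symmetry of this vector outside $K_j$ either annihilates it or makes two rows parallel.

## 3 $G$-invariant deep neural networks

### 3.1 $G$-invariant architectures

We recall the construction of Agrawal and Ostrowski (2023). A densely connected network of depth $d$, with widths $n_1=m,n_2,\dots,n_{d+1}=1$, is given by

$$
f^{(1)}(x)=x,\qquad
f^{(i+1)}(x)=\begin{bmatrix}\operatorname{ReLU}(W^{(i)}f^{(i)}(x)+b^{(i)})\\ f^{(i)}(x)\end{bmatrix},\qquad
f(x)=W^{(d)}f^{(d)}(x)+b^{(d)},
$$

where $W^{(i)}$ has $n_{i+1}$ rows and $n_1+\dots+n_i$ columns. An *architecture* is a sequence of signed perm-reps $\rho^{(1)},\dots,\rho^{(d)}$ of degrees $n_2,\dots,n_{d+1}$, with $\rho^{(d)}$ trivial. Put $\pi^{(i)}=|\rho^{(i)}|$ and

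$$
\psi^{(1)}(g)=g,\qquad
\psi^{(i+1)}(g)=\begin{bmatrix}\pi^{(i)}(g)&\tfrac12\big(W^{(i)}\psi^{(i)}(g)-\pi^{(i)}(g)W^{(i)}\big)\\0&\psi^{(i)}(g)\end{bmatrix}.
$$

The network is a *$G$-DNN* with this architecture if

$$\rho^{(i)}(g)W^{(i)}=W^{(i)}\psi^{(i)}(g),\qquad\rho^{(i)}(g)b^{(i)}=b^{(i)}\qquad\forall g\in G,\ i\leq d. \tag{3}$$

These constraints are coupled, because $\psi^{(i)}$ depends on $W^{(1)},\dots,W^{(i-1)}$. Part (a) of the next lemma shows that the dependence is only a change of basis. Part (b) justifies the name $G$-DNN.

**Lemma 2.**

*(a) For $i<d$ and arbitrary weights, let $S_i=\begin{bmatrix}I&-\frac12W^{(i)}\\0&I\end{bmatrix}$. Then*

$$\psi^{(i+1)}=S_i^{-1}\big(\pi^{(i)}\oplus\psi^{(i)}\big)S_i. \tag{4}$$

*In particular, every $\psi^{(i)}$ is a rep.*

*(b) If every $\rho^{(i)}$ is a direct sum of reps $\rho_{HK}$ and Eq. (3) holds, then $f$ is $G$-invariant.*

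Iterating Eq. (4) recovers the reparameterization theorem, which we include although the admissibility criterion no longer depends on it. Set $\pi^{(0)}(g)=g$, and define the invertible matrices

$$A^{(0)}=I_m,\qquad A^{(i)}=\begin{bmatrix}I&-\tfrac12W^{(i)}\\0&A^{(i-1)}\end{bmatrix}=(I\oplus A^{(i-1)})S_i.$$

**Theorem 3** (Agrawal and Ostrowski, 2023, Thm. 6). *Let $f$ be a $G$-DNN with any architecture. Write $W^{(i)}=V^{(i)}A^{(i-1)}$ and $V^{(i)}=[V^{(i)}_i\ \cdots\ V^{(i)}_1]$, where $V^{(i)}_j$ has $n_j$ columns.*

*(a) For all $g\in G$ and $j\leq i\leq d$, we have $\rho^{(i)}(g)V^{(i)}_j=V^{(i)}_j\pi^{(j-1)}(g)$.*

*(b) The functions $g^{(i)}=W^{(i)}f^{(i)}$ and $h^{(i)}=A^{(i-1)}f^{(i)}$ satisfy*

$$g^{(i)}=V^{(i)}h^{(i)}\quad(i\leq d),\qquad h^{(i+1)}=\begin{bmatrix}\operatorname{ReLU}(g^{(i)}+b^{(i)})-\tfrac12g^{(i)}\\h^{(i)}\end{bmatrix}\quad(i<d).$$

### 3.2 Admissible architectures

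An architecture is *admissible* if some $G$-DNN with that architecture has every $[W^{(i)}\mid b^{(i)}]$ nondegenerate. It is *single-channel* if, for each $i$,

$$\rho^{(i)}=\bigoplus_j\rho_{H^{(i)}_jK^{(i)}_j}$$

with pairwise inequivalent summands.

We state the criterion in its original notation. For a finite matrix group $\Gamma$, let $P_\Gamma$ be the average of its elements. For an orthogonal rep $\tau$, put $Q_\tau=P_{\tau(K)}-(|H:K|-1)P_{\tau(H)}$. For $J\leq G$, define

$$
\begin{aligned}
\theta(H,K,J)&=\{g\in G:\pi_J(g)Q_{\pi_J}=Q_{\pi_J}\},\\
\phi^{(1)}(H,K)&=\{g\in G: g\,Q_{\pi^{(0)}}=Q_{\pi^{(0)}}\},\\
\phi^{(i+1)}(H,K)&=\phi^{(i)}(H,K)\cap\bigcap_j\theta(H,K,H^{(i)}_j).
\end{aligned}
$$

**Theorem 4** (Agrawal and Ostrowski, 2023, Thm. 7, with condition 2 corrected). *A single-channel architecture is admissible iff both of the following hold:*

1. *$\phi^{(i)}(H^{(i)}_j,K^{(i)}_j)=K^{(i)}_j$ for all $i$ and $j$.*
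2. *$P_G\neq0$ whenever some $K^{(1)}_j$ equals $G$.*

By Eqs. (2) and (4), the recursion for $\phi^{(i)}$ is just the recursion for $\psi^{(i)}$ with $\theta$ applied to it. Theorem 4 is thus Lemma 1 used once per layer.

### 3.3 Additional remarks

**The side condition.** The original statement has $H^{(1)}_j$ in place of $K^{(1)}_j$ in condition 2. Since $K^{(1)}_j=G$ forces $H^{(1)}_j=G$, Thm. 4 contains the original sufficiency claim and the necessity of condition 1. The two criteria agree unless $P_G=0$ and the first layer contains some $\rho_{GK}$ with $|G:K|=2$. In particular, they agree for every group of permutation matrices. In the exceptional case the original condition 2 is not necessary (Ex. 1).

**No backtracking.** The proof gives slightly more than existence. In an admissible single-channel architecture, *every* nondegenerate choice of the first $i$ layers satisfying Eq. (3) extends to a nondegenerate $G$-DNN.

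## 4 Examples

### 4.1 The absolute value

Our first example shows that the correction to condition 2 is needed.

**Example 1.** *Let $G=\{\pm1\}$ act on $\mathbb R$, let $d=2$, and let $\rho^{(1)}$ be the sign rep, so that $H^{(1)}_1=G$ and $K^{(1)}_1=\{1\}$. This architecture is admissible although $P_G=0$.*

### 4.2 A regular first layer

**Example 2.** *Every single-channel architecture in which $\rho^{(1)}$ is the regular rep $\rho_{\{1\}\{1\}}$ is admissible.*

Agrawal and Ostrowski (2023, Table 1) observed by computation that, for groups of order $8$, all depth-4 sequences of irreps of strictly decreasing degree are admissible, and they left the explanation open. The degrees in such a sequence must be $8,4,2,1$. The first irrep is therefore regular, and Ex. 2 applies.

## 5 Conclusion

The admissibility criterion follows from the orbit structure of one equivariant matrix, together with the fact that the coupling between layers is a change of basis. No theory of shallow ReLU functions is required. That theory remains relevant to a different question, not addressed here, of whether every invariant network arises from such a construction.

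## Appendix A. Signed permutation representations

**Proof of Lemma 1.** Put $\hat\tau=\tau\oplus1$. A layer consists of one block of rows $M$ for each summand $\rho_{HK}$ of $\rho$, subject only to $\rho_{HK}(g)M=M\hat\tau(g)$. By Eq. (1), this says that the rows $M_1,\dots,M_n$ satisfy

$$M_a\hat\tau(g)=\sigma(h)M_c\qquad\text{whenever } g_ag=hg_c,\ h\in H. \tag{5}$$

Take $a=1$, first with $g=g_c$ and then with $g\in H$. This gives

$$M_c=u\hat\tau(g_c)\ \ \forall c,\qquad u=M_1\in E(\hat\tau). \tag{6}$$

Conversely, for any $u\in E(\hat\tau)$ these rows satisfy Eq. (5), since $u\hat\tau(hg_c)=\sigma(h)u\hat\tau(g_c)$. Writing $u=(w,\beta)$, the condition $u\in E(\hat\tau)$ means that $w\in E(\tau)$, and that $\beta=0$ if $H\neq K$.

**Necessity.** In a nondegenerate layer $w\neq0$, so $E(\tau)\neq0$. Let $g\in\theta(\tau)$, and write $g=hg_c$ with $h\in H$. Then

$$M_1=u=u\hat\tau(g)=\sigma(h)M_c.$$

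Distinct rows are not parallel, so $c=1$. As $u\neq0$, we get $\sigma(h)=1$. Hence $g\in K$, and $\theta(\tau)=K$.

**Sufficiency.** Consider one block. By hypothesis, $\{0\}$ is a proper subspace of $E(\tau)$, and so is $\{w\in E(\tau):w\tau(g)=w\}$ for each $g\notin K$. Finitely many proper subspaces cannot cover a real vector space, so some nonzero $w\in E(\tau)$ has stabilizer exactly $K$. Take $\beta=1$ if $H=K$ and $\beta=0$ otherwise, and define $M$ by Eq. (6). All weight vectors $w\tau(g_c)$ are then nonzero.

*Rows in one block.* Suppose $M_a=\lambda M_c$. Then $g=g_ag_c^{-1}$ satisfies $u\hat\tau(g)=\lambda u$, and $\lambda=\pm1$ because $g$ has finite order. If $\lambda=1$, then $g\in K$. If $\lambda=-1$, then $\beta=0$, so there exists $h\in H\setminus K$; now $hg$ fixes $w$, so $hg\in K$. In both cases $g\in H$, and thus $a=c$.

*Rows in two blocks.* Let $M$ and $M'$ be the blocks of different summands $\rho_{HK}$ and $\rho_{H'K'}$. Let $R$ be the set of rows of $M$ and their negatives. By the previous paragraph these $2n$ vectors are distinct. By Eqs. (5)–(6),

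$$R=\{\pm r\hat\tau(g):g\in G\}\qquad\text{for any } r\in R.$$

The same holds for the corresponding set $R'$ of $M'$. So if one row of $M'$ is $\lambda$ times a row of $M$, then $\lambda\neq0$ and $R'=\lambda R$. That is, $M'=\lambda BM$ for a signed permutation matrix $B$. It follows that

$$\rho_{H'K'}(g)BM=BM\hat\tau(g)=B\rho_{HK}(g)M.$$

A signed permutation matrix $C$ is determined by $CM$, since the $2n$ signed rows of $M$ are distinct. Hence $\rho_{H'K'}(g)B=B\rho_{HK}(g)$ for all $g$, contradicting inequivalence. ∎

## Appendix B. $G$-invariant deep neural networks

### B.1 $G$-invariant architectures

**Proof of Lemma 2.** We abbreviate $W^{(i)},b^{(i)},\rho^{(i)}(g),\pi^{(i)}(g),\psi^{(i)}(g)$ to $W,b,\rho,\pi,\psi$.

**(a)** Block multiplication gives

$$S_i\,\psi^{(i+1)}(g)=\begin{bmatrix}\pi&-\tfrac12\pi W\\0&\psi\end{bmatrix}=(\pi\oplus\psi)S_i.$$

**(b)** We show by induction that $f^{(i)}(gx)=\psi^{(i)}(g)f^{(i)}(x)$, the case $i=1$ being trivial. Given this for $i$, Eq. (3) shows that $y=Wf^{(i)}+b$ satisfies $y(gx)=\rho\,y(x)$. If $i=d$, this is the invariance of $f$. If $i<d$, the familiar identity $\operatorname{ReLU}(t)=\frac12(t+|t|)$ gives

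$$S_if^{(i+1)}=\begin{bmatrix}\tfrac12(|y|+b)\\f^{(i)}\end{bmatrix}.$$

Now $|\rho y|=\pi|y|$, and $\pi b=b$ because $b$ is constant on each block by Eq. (6). Thus $S_if^{(i+1)}(gx)=(\pi\oplus\psi)S_if^{(i+1)}(x)$, and part (a) completes the step. ∎

### B.2 Latent weights

**Proof of Thm. 3.** **(a)** Let $\Pi^{(i)}=\pi^{(i)}\oplus\dots\oplus\pi^{(0)}$. We claim that $A^{(i)}\psi^{(i+1)}=\Pi^{(i)}A^{(i)}$. This is trivial for $i=0$. By Eq. (4) and induction,

$$A^{(i)}\psi^{(i+1)}=\big(\pi^{(i)}\oplus A^{(i-1)}\psi^{(i)}\big)S_i=\big(\pi^{(i)}\oplus\Pi^{(i-1)}A^{(i-1)}\big)S_i=\Pi^{(i)}A^{(i)}.$$

Substitute $W^{(i)}=V^{(i)}A^{(i-1)}$ into Eq. (3) and cancel $A^{(i-1)}$. The result is $\rho^{(i)}(g)V^{(i)}=V^{(i)}\Pi^{(i-1)}(g)$, whose blocks are the stated equations.

**(b)** The first equation is the definition of $V^{(i)}$ applied to $f^{(i)}$. The second is the product $A^{(i)}f^{(i+1)}$ written out. ∎

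### B.3 Admissible architectures

**Proof of Thm. 4.** We first translate the notation. For an orthogonal rep $\tau$, and either value of $|H:K|$,

$$Q_\tau=\frac1{|H|}\sum_{h\in H}\sigma(h)\tau(h).$$

We have $Q_\tau\tau(h)=\sigma(h)Q_\tau$ for $h\in H$, and $wQ_\tau=w$ for $w\in E(\tau)$. So the rows of $Q_\tau$ span $E(\tau)$. Since $Q_\tau$ is symmetric and $\tau$ is orthogonal,

$$\theta(\tau)=\{g:Q_\tau\tau(g)=Q_\tau\}=\{g:\tau(g)Q_\tau=Q_\tau\}.$$

Thus $\phi^{(1)}(H,K)=\theta(H,K;\psi^{(1)})$ and $\theta(H,K,J)=\theta(H,K;\pi_J)$. As $\pi^{(i)}=\bigoplus_j\pi_{H^{(i)}_j}$, Eqs. (2) and (4) give by induction

$$\phi^{(i)}(H,K)=\theta(H,K;\psi^{(i)})\qquad\text{for every choice of weights.}$$

Now fix any parameters for the layers before the $i$th; they determine $\psi^{(i)}$. By Lemma 1, Eq. (3) has a nondegenerate solution in layer $i$ iff each pair $(H,K)=(H^{(i)}_j,K^{(i)}_j)$ satisfies

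$$\phi^{(i)}(H,K)=K\quad\text{and}\quad E(H,K;\psi^{(i)})\neq0.$$

Given the first requirement, the second can fail only if $K=G$, because $E=0$ implies $\theta=G$. When $K=G$, the space $E$ consists of the row vectors fixed by $G$. For $i=1$, it is the row space of $P_G$. For $i\geq2$, it is nonzero by Eqs. (2) and (4), because $\pi^{(i-1)}$ fixes $(1,\dots,1)$.

So, whatever the earlier layers are, layer $i$ can be chosen nondegenerate iff the parts of conditions 1–2 concerning layer $i$ hold. This proves necessity, and choosing the layers in order proves sufficiency. ∎

## Appendix C. Examples

### C.1 The absolute value

**Proof of Ex. 1.** Take $W^{(1)}=[1]$, $W^{(2)}=[\,2\ \ {-1}\,]$ and zero biases. Then $\rho^{(1)}(g)W^{(1)}=W^{(1)}g$ and

$$W^{(2)}\psi^{(2)}(g)=\begin{bmatrix}2&-1\end{bmatrix}\begin{bmatrix}1&\frac12(g-1)\\0&g\end{bmatrix}=W^{(2)},$$

so Eq. (3) holds. Each layer has a single nonzero weight vector and is therefore nondegenerate. The network computes $2\operatorname{ReLU}(x)-x=|x|$, and $P_G=\frac12(1-1)=0$. ∎

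### C.2 A regular first layer

**Proof of Ex. 2.** For $H=K=\{1\}$ we have $Q_{\pi^{(0)}}=I_m$, so condition 1 holds for $i=1$. Condition 2 applies only if $G$ is trivial, and then $P_G=I_m$.

For $i\geq2$ and any pair $(H,K)$, we have $K\leq\phi^{(i)}(H,K)\leq\theta(H,K;\pi_{\{1\}})$. The row vector $w=(\sigma(x))_{x\in G}$ satisfies $w\pi_{\{1\}}(g)=(\sigma(xg^{-1}))_{x\in G}$, so it lies in $E(H,K;\pi_{\{1\}})$. If $g$ fixes $w$, then the entry $x=g$ gives $\sigma(g)=1$, i.e., $g\in K$. Hence $\phi^{(i)}(H,K)=K$. ∎
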